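# Minimax estimation of residual covariance functionals in large factor models with more factors than observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in shrinkage weights of Ikeda and Kubokawa depend on three functionals $b_1,b_2,\phi_{11}$ involving a $p\times p$ residual covariance matrix. Their rates of convergence require a bounded number $q$ of factors. We determine the minimax rates of all three functionals, up to logarithmic factors, when the ratio of $q$ to the sample size $n$ stays in a compact subset of $(1,\infty)$. We assume normality, bounded residual eigenvalues, a bounded average response variance, and an unknown factor covariance matrix with eigenvalues in a known positive interval. Two cases are settled: every factor strength when $p=O(n)$, and every $p$ when the response covariance matrix has bounded eigenvalues. With pervasive factors and $p\asymp n$, the functionals $b_1$ and $b_2$ have different polynomial rates, and $\phi_{11}$ has no uniformly consistent estimator. With bounded eigenvalues, the rates known for bounded $q$ return at $p=n^3$ for $b_1$ and at $p=n^2$ for $b_2$, and at no smaller power of $n$.

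*Key words and phrases:* Covariance matrix, factor model, high dimension, minimax rate, U-statistic.

## 1 Background and outline

### 1.1 Background (1); plug-in weights in factor models

- Let $y\in\mathbb R^p$ be a response and $x\in\mathbb R^q$ a vector of observed factors, with joint covariance matrix $\Sigma=(\Sigma_{ij})_{i,j=1,2}$. Put $K=\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$ and $\Sigma_{11.2}=\Sigma_{11}-K$.

- The shrinkage weights of Ikeda and Kubokawa (2015) are functions of $a_i=p^{-1}\operatorname{tr}\Sigma_{11}^i$, $i=1,2$, and of
$$b_1=p^{-1}\operatorname{tr}\Sigma_{11.2},\qquad b_2=p^{-1}\operatorname{tr}\Sigma_{11.2}^2,\qquad \phi_{11}=p^{-1}\operatorname{tr}(\Sigma_{11}\Sigma_{11.2}).$$

- Under normality, trace conditions and bounded $q$, their Theorem 3.1 gives the rates
$$b_1:\ (np)^{-1/2},\qquad b_2:\ (np)^{-1/2}+n^{-1},\qquad \phi_{11}:\ n^{-1/2}.\tag{1.1}$$

- Estimation of $a_1$ and $a_2$ does not use $x$. The other three estimators use least squares residuals, which vanish once $q\ge n$.

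### 1.2 Background (2); more regressors than observations

- For a single response, Dicker (2014) estimates the residual variance when the design covariance is known or suitably structured. For an unknown covariance, Verzelen and Gassiat (2018) rule out consistency when $q$ exceeds $n$ by a power of $n$. Chen, Liu and Mukherjee (2024) obtain root-$n$ consistency with an unknown covariance in a range where the sample covariance is invertible.

- The closest work is Kong and Valiant (2018), who combine polynomial approximation of $\Sigma_{22}^{-1}$ with U-statistics. For one response and $q\asymp n$, their bound at degree $k$ is of order $e^{-ck}+k^{O(k)}n^{-1/2}$. This gives consistency but no polynomial rate.

- Lu (2026) treats the failure of the root-$n$ rate for linear functionals of a dense coefficient vector. Hu, Li and Li (2025) study inference on the signal-to-noise ratio with multivariate responses.

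### 1.3 Outline of the results

- Theorems 3.1 and 3.2 give the rates that replace (1.1) when $q/n$ stays in a compact subset of $(1,\infty)$, in the normal model of Section 2.1. The upper and lower bounds match up to logarithms. Our subject is their dependence on $p$ and on the factor strength.

- Three effects arise only with many responses. Discarding the strongest response directions can improve the rate. Small residual correlations between many pairs of responses make $b_2$ harder to estimate than $b_1$. For bounded eigenvalues, a large enough $p$ restores (1.1).

- Several ideas are borrowed. Pairing polynomial approximation with moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The exponent is of the kind familiar in analytic continuation (Trefethen, 2020). The truncation used for $b_2$ resembles that of Robins et al. (2008), and the projection is the randomized range finder of Halko, Martinsson and Tropp (2011).

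## 2 Model and approximations

### 2.1 Model and assumptions

We observe $n+1$ independent normal copies of $(y,x)$ with unknown mean. An orthogonal transformation yields $n$ independent vectors $w_i\sim N(0,\Sigma)$, which form the rows of $(Y,X)$. We work with these. Lower bounds carry over to the original sample, because a normal prior on the mean with variance tending to infinity makes the sample mean uninformative.

Fix $\kappa>1$ and $L>2$, and assume the following.

**(B1)** $\gamma=q/n$ lies in $[1+1/L,\,L]$.

**(B2)** For a given $\lambda\in[1,p]$, $\Sigma$ belongs to the set $\Theta(\lambda)$ of positive semidefinite matrices with
$$\operatorname{tr}\Sigma_{11}\le p,\qquad \Sigma_{11}\preceq\lambda I,\qquad \Sigma_{11.2}\preceq I,\qquad \kappa^{-1}I\preceq\Sigma_{22}\preceq I.$$

The number $\lambda$ measures factor strength, and $\lambda=p$ allows pervasive factors. Every $\Theta(\lambda)$ satisfies conditions (A2), (A3) and (A5) of Ikeda and Kubokawa, and bounded $\lambda$ gives their (A4). On $\Theta(\lambda)$, the three functionals lie in $[0,1]$.

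We consider two cases.

**(C1)** Case of arbitrary factor strength: $p\le Ln$.

**(C2)** Case of many responses: $p\ge n$ and $\lambda\le L$.

The minimax risk of a functional $F$ is
$$\mathcal R(F)=\inf_{\hat F}\sup_{\Sigma\in\Theta(\lambda)}\|\hat F-F(\Sigma)\|_{L^2}.$$

Constants $c,C>0$ depend only on $\kappa$ and $L$, and $n$ is large in terms of these. We write $u\lesssim v$ for $u\le C(\log n)^Cv$, and $u\approx v$ if also $v\lesssim u$. The operator, Frobenius and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$.

### 2.2 Approximation of the inverse

Put $s_*=1-1/\kappa$ and
$$\omega=\int_{s_*}^{1}\frac{dx}{\sqrt{x(x-s_*)(\gamma-s_*x)}}\Bigg/\int_{s_*}^{\sqrt\gamma}\frac{dx}{\sqrt{x(x-s_*)(\gamma-s_*x)}}.\tag{2.1}$$
Under (B1), $\omega$ stays in a compact subset of $(0,1)$. All contour integrals below are over $|z|=\sqrt\gamma$.

**Lemma 2.1.** *(i) There are real polynomials $P_0=0,P_1,P_2,\dots$ with $\deg P_j\le Cj$ and*
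$$\max_{0\le s\le s_*}|1-(1-s)P_j(s)|\le Ce^{-\omega j},\qquad \oint|P_j(z)|\,|dz|\le Ce^{(1-\omega)j}.$$

*(ii) There is $c_0\in(0,1)$ with the following property. If $0<\epsilon\le c_0$ and $0<\eta\le c_0\epsilon^\omega$, there are $k\le C\log(1/\epsilon)$ points $s_i\in(0,s_*)$ and real numbers $\theta_i$ such that*
$$\sum_i|\theta_i|\le1,\qquad \sum_i\theta_i=\eta,\qquad \Big|\sum_i\theta_i(1-s_i)s_i^m\Big|\le\epsilon\gamma^{m/2}\quad(m\ge0).$$

*Proof.* Let $\zeta(z)$ be the positive multiple of $\int_{s_*}^z\{x(x-s_*)(\gamma-s_*x)\}^{-1/2}dx$ for which $\zeta(0)=\mathrm i\pi$. By the Schwarz–Christoffel formula, $\zeta$ maps the upper half-plane onto a rectangle. It sends $s_*,\gamma/s_*,\infty,0$ to the vertices $0,2\ell,2\ell+\mathrm i\pi,\mathrm i\pi$, where $c\le\ell\le C$.

The inversion $z\mapsto\gamma/\bar z$ exchanges these points in pairs, so it corresponds to reflection in the line $\operatorname{Re}\zeta=\ell$. The upper half of the disc $|z|<\sqrt\gamma$ therefore maps onto the left half of the rectangle, and $\zeta(1)=\ell\omega$.

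By Schwarz reflection, $\chi=\cosh\zeta$ maps the whole disc conformally onto the interior of an ellipse, taking $[0,s_*]$ to $[-1,1]$. Cauchy's estimate for $\chi^{-1}$ gives $|\chi'|\ge c$ on $[0,s_*]$. Let $\psi_k=\cosh(k\zeta)$, the $k$th Chebyshev polynomial evaluated at $\chi$. It is analytic in the disc and continuous on its closure, and
$$|\psi_k|\le1\ \text{on }[0,s_*],\qquad \psi_k(1)=\cosh(k\ell\omega),\qquad \sinh(k\ell)\le|\psi_k|\le\cosh(k\ell)\ \text{on the circle}.$$

(i) For $j\ge1$ take $k=\lceil j/\ell\rceil$. The analytic function $\{1-\psi_k(z)/\psi_k(1)\}/(1-z)$ satisfies the first bound, and its modulus on the circle is at most $Ce^{(1-\omega)j}$. Let $P_j$ be its Taylor polynomial of degree $\lceil4j/\log\gamma\rceil$. Truncation changes the function by at most $Ce^{-j}$ on $[0,s_*]$ and does not increase its $L^2$ norm on the circle.

(ii) Take $k=\lceil\ell^{-1}\log(1/\epsilon)\rceil$. The zeros $s_1,\dots,s_k$ of $\psi_k$ lie in $(0,s_*)$, and $\nu_i=1/\psi_k'(s_i)$ satisfies $|\nu_i|\le C/k$. The residue theorem, applied to $z^m/\psi_k(z)$ and to $1/\{(1-z)\psi_k(z)\}$, gives
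$$\Big|\sum_i\nu_is_i^m\Big|\le C\epsilon\gamma^{m/2},\qquad \Big|\sum_i\frac{\nu_i}{1-s_i}-\frac1{\psi_k(1)}\Big|\le C\epsilon.$$
Thus $\sum_i\nu_i/(1-s_i)\ge c\epsilon^\omega$ for small $\epsilon$. Take $\theta_i$ proportional to $\nu_i/(1-s_i)$, with sum $\eta$. The two inequalities hold if $c_0$ is small enough. ∎

### 2.3 Variance of trace statistics

Let $g_1,g_2,\dots$ be independent standard normal vectors of a common dimension, and put $\xi_i=g_ig_i^T-I$. Divide the vectors into disjoint finite *pools*, and assign a pool to each of $m$ positions. Let $\mathcal N\ge1$ be the number of tuples $(i_1,\dots,i_m)$ of distinct indices drawn from the assigned pools.

**Lemma 2.2.** *Let $A_1,\dots,A_m$ be complex matrices with $\|A_j\|_F\le\sqrt n$ for all $j$, and $\|A_j\|\le1$ for all but at most two $j$. Let $Z$ be the average of $\operatorname{tr}(A_1\xi_{i_1}\cdots A_m\xi_{i_m})$ over these tuples. If $n\ge256m^8$, then*
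$$E|Z|^2\le12m^4n^m/\mathcal N.$$

*Proof.* Divide each $A_j$ by $\sqrt n$. Then $\|A_j\|_4\le\|A_j\|_F\le1$, and $\|A_j\|_4\le n^{-1/4}$ with at most two exceptions.

Two tuples contribute to $E|Z|^2$ only if one is a permutation of the other. Represent each trace by a polygon with sides $\xi_{i_j}$ and corners $A_j$. Since $E\xi_{ab}\xi_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, the number $\mathcal N E|Z|^2$ is a sum over a subset of the $2^mm!$ oriented matchings between the sides of two polygons. Each matching contributes a product of traces, whose factors come alternately from the two polygons and may be transposed or conjugated.

Call a corner of the first polygon *broken* if it lies in a trace of length at least four. Traces of length two have modulus at most one. Longer traces are bounded by products of Schatten-4 norms. A matching with $b$ broken corners therefore contributes at most $n^{-(b-2)_+/4}$ in modulus.

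At an unbroken corner, the oriented match of one adjacent side determines that of the other. Hence at most $(2m)^{\max(b,1)}$ matchings have a given set of $b$ broken corners. The total is at most
$$2m+\sum_{b\ge1}(2m^2)^bn^{-(b-2)_+/4}\le12m^4.\qquad∎$$

## 3 Construction of the estimators

### 3.1 Estimators

- Write a polynomial in $\Sigma$ as $F(\Sigma)=\sum_mF^{(m)}(\Sigma,\dots,\Sigma)$, with $F^{(m)}$ multilinear. Its U-statistic $\hat F$ replaces the $m$th term by the average of $F^{(m)}(w_{i_1}w_{i_1}^T,\dots,w_{i_m}w_{i_m}^T)$ over distinct indices.

- Define
$$S_j=\Sigma_{11}-\Sigma_{12}P_j(I-\Sigma_{22})\Sigma_{21},\qquad D_0=S_0=\Sigma_{11},\qquad D_j=S_j-S_{j-1}.$$
For integers $0\le J\le J'\le2J$, put
$$F_1=\frac{\operatorname{tr}S_J}{p},\qquad F_2=\frac1p\sum_{\substack{0\le j,l\le J\\ j+l\le J'}}\operatorname{tr}(D_jD_l),\qquad F_3=\frac{\operatorname{tr}(S_0S_J)}p.$$
We estimate $b_1,b_2,\phi_{11}$ by $\hat F_1,\hat F_2,\hat F_3$, truncated to $[0,1]$.

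- In Case (C1), set
$$\mu_1=\min\{\lambda,(np)^{\omega/(2+\omega)}\},\qquad \mu_2=\min\{\lambda,n^{\omega/2}\}.$$
Use $\mu=\mu_1,\mu_2,\lambda$ for the three functionals respectively, with
$$J=\lceil\tfrac12\log(np/\mu)\rceil,\qquad J'=\max\{J,\lceil\log n\rceil\}.$$
If $\mu<\lambda$, first set aside $n_0=\lceil404(p/\mu)\log n\rceil$ observations. Let $\Pi$ project onto the orthogonal complement of their responses, and compute the U-statistic from the remaining pairs $(\Pi y_i,x_i)$.

- In Case (C2), no projection is used. Take $J=\lceil\frac12\log_+(n^3/p)\rceil$ for $b_1$, and $J=J'=\lceil\log_+(n^2/p)\rceil$ for $b_2$ and $\phi_{11}$.

### 3.2 Rates of convergence

**Theorem 3.1.** *Assume normality, (B1), (B2) and (C1). Put $\rho_\lambda=\{\lambda/(np)\}^{\omega/2}$. Then*
$$\begin{aligned}
\mathcal R(b_1)&\approx\min\{\rho_\lambda,\ (np)^{-\omega/(2+\omega)}\},\\
\mathcal R(b_2)&\approx\min\{\rho_\lambda+\lambda n^{-\omega},\ n^{-\omega/2}\},\\
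\mathcal R(\phi_{11})&\approx\min\{\lambda\rho_\lambda,\ 1\}.
\end{aligned}$$
*The estimators of Section 3.1 attain these rates. If $\lambda=p\ge n^{\omega/2}(\log n)^C$ for a sufficiently large $C$, then $\mathcal R(\phi_{11})\ge c$.*

**Theorem 3.2.** *Assume normality, (B1), (B2) and (C2). Then*
$$\mathcal R(b_1)\approx\frac1{\sqrt{np}}\max\Big\{1,\frac{n^3}p\Big\}^{(1-\omega)/2},\qquad
\mathcal R(b_2)\approx\mathcal R(\phi_{11})\approx\frac1n\max\Big\{1,\frac{n^2}p\Big\}^{1-\omega}.$$
*The estimators of Section 3.1 attain these rates.*

The table shows some special cases, with logarithms omitted.

| Setting | $b_1$ | $b_2$ | $\phi_{11}$ |
|---|---|---|---|
| $\lambda=p\asymp n$ | $n^{-2\omega/(2+\omega)}$ | $n^{-\omega/2}$ | $1$ |
| $\lambda\le L,\ p\le n$ | $(np)^{-\omega/2}$ | $(np)^{-\omega/2}$ | $(np)^{-\omega/2}$ |
| $\lambda\le L,\ p=n^2$ | $n^{-1-\omega/2}$ | $n^{-1}$ | $n^{-1}$ |
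| $\lambda\le L,\ p\ge n^3$ | $(np)^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |

In particular, let $\lambda$ be bounded and $p\asymp n^\alpha$. The rate in (1.1) is then attainable up to logarithms for $b_1$ exactly when $\alpha\ge3$, and for $b_2$ exactly when $\alpha\ge2$.

### 3.3 Proof of the upper bounds

**Lemma 3.1.** *Let $\Sigma\in\Theta(\mu)$ and $J\le C\log n$, and suppose that at least $n-n/\log n$ observations are used. Put $v=\min(1,\mu q/p)$ and $\sigma=\{\mu/(np)\}^{1/2}$. For every $p$,*
$$\begin{aligned}
\|\hat F_1-b_1\|_{L^2}&\lesssim(v+\sigma e^J)e^{-\omega J},\\
\|\hat F_2-b_2\|_{L^2}&\lesssim(v+\sigma e^J)e^{-\omega J}+\mu(v+\sigma e^J+e^{J'}/n)e^{-\omega J'},\\
\|\hat F_3-\phi_{11}\|_{L^2}&\lesssim\mu(v+\sigma e^J+e^J/n)e^{-\omega J}.
\end{aligned}$$

*Proof. Bias.* Since $K\preceq\Sigma_{11}$ has rank at most $q$, we have $\operatorname{tr}K\le vp$ and $\|K\|_F^2\le\mu vp$. Lemma 2.1(i) gives
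$$\pm(S_j-\Sigma_{11.2})\preceq Ce^{-\omega j}K\quad(j\ge0),\qquad \pm D_j\preceq Ce^{-\omega j}K\quad(j\ge1).\tag{3.1}$$
Thus $|F_1-b_1|\le Cve^{-\omega J}$ and $|F_3-\phi_{11}|\le C\mu ve^{-\omega J}$.

The relation $\pm A\preceq B$ implies $\|A\|_F\le\|B\|_F$. Hence
$$|p^{-1}\operatorname{tr}S_J^2-b_2|\le Cv(e^{-\omega J}+\mu e^{-2\omega J}).$$
Each pair $j,l\le J$ omitted from $F_2$ has $j,l\ge1$ and contributes at most $C\mu ve^{-\omega J'}$. Therefore $|F_2-b_2|\lesssim ve^{-\omega J}+\mu ve^{-\omega J'}$.

*Expansion.* Write $w_iw_i^T=\Sigma+\Sigma^{1/2}\xi_i\Sigma^{1/2}$. By multilinearity, $\hat F-F$ is the U-statistic of the polynomial $\delta F(\Xi)=F(\Sigma+\Xi)-F(\Sigma)$, evaluated on the matrices $\Sigma^{1/2}\xi_i\Sigma^{1/2}$. Denote this linear operation by $\mathcal U$.

For $|z|=\sqrt\gamma$, define
$$G_z=\{(z-1)I+\Sigma_{22}\}^{-1},\quad S(z)=\Sigma_{11}-\Sigma_{12}G_z\Sigma_{21},\quad V_z=\begin{pmatrix}I\\-G_z\Sigma_{21}\end{pmatrix},\quad \tilde G_z=\operatorname{diag}(0,G_z).$$
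Cauchy's formula gives $D_j=(2\pi\mathrm i)^{-1}\oint u_j(z)S(z)\,dz$, where $u_0=1/z$ and $u_j=P_j-P_{j-1}$. The matrix $S(z)$ is a Schur complement, so for small $\Xi$,
$$\delta S(z)=\sum_{m\ge1}(-1)^{m-1}V_z^T\Xi(\tilde G_z\Xi)^{m-1}V_z.$$
Integration against $u_j$ identifies the homogeneous parts of $\delta D_j$. For $j\le J$, only degrees up to $C\log n$ survive.

For $0<t\le1$ we have $|z-1+t|\ge\sqrt\gamma-1+t\ge t\sqrt\gamma$. The nonzero singular values of $\Sigma^{1/2}\tilde G_z\Sigma^{1/2}$ are $t/|z-1+t|$, with $t$ running over the eigenvalues of $\Sigma_{22}$. This matrix therefore has operator norm at most $1$ and Frobenius norm at most $\sqrt{q/\gamma}=\sqrt n$.

The same inequality shows that $W_z=\Sigma^{1/2}V_z$ satisfies $W_z^*W_z\preceq2\Sigma_{11}+2K/\gamma\preceq4\Sigma_{11}$. For any fixed $p\times p$ matrix $B$, Hölder's inequality now gives
$$\|W_zBW_{z'}^T\|_F\le4\|B\|\,\|\Sigma_{11}\|_F\le4\|B\|\sqrt{\mu p}.$$

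Apply Lemma 2.2 under the contour integrals. The exceptional matrices are one or two factors of the last type, rescaled. There are $\mathcal N\ge cn^m$ tuples for $m\le C\log n$. Summing over the degrees yields
$$\begin{aligned}
p^{-1}\|\mathcal U\operatorname{tr}(B\,\delta D_j)\|_{L^2}&\lesssim\|B\|\,\sigma e^{(1-\omega)j},\\
p^{-1}\|\mathcal U\operatorname{tr}(\delta D_j\,\delta D_l)\|_{L^2}&\lesssim(\mu/n)\,e^{(1-\omega)(j+l)}.
\end{aligned}\tag{3.2}$$

*Stochastic errors.* By (3.1), $\|S_l\|\le1+C\mu e^{-\omega l}$. The claims for $F_1$ and $F_3$ follow from (3.2). For $F_2$, put $l(j)=\min(J,J'-j)$. Then
$$p\,\delta F_2=2\sum_{j\le J}\operatorname{tr}(S_{l(j)}\delta D_j)+\sum_{j,l\le J,\ j+l\le J'}\operatorname{tr}(\delta D_j\delta D_l).$$
Since $J'\le2J$, we have $(1-\omega)j-\omega l(j)\le J-\omega J'$. By (3.2), the stochastic error of $\hat F_2$ is
$$\lesssim\sigma e^{(1-\omega)J}+\mu\sigma e^{J-\omega J'}+(\mu/n)e^{(1-\omega)J'}.\qquad∎$$

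**Lemma 3.2.** *If $\operatorname{tr}\Sigma_{11}\le p$, the projection formed from $n_0$ responses satisfies $\|\Pi\Sigma_{11}\Pi\|\le404p/n_0$ with probability at least $1-2e^{-n_0/32}$.*

*Proof.* We use two standard bounds for a $d\times m$ standard normal matrix $Z$ and a fixed matrix $B$ (Davidson and Szarek, 2001; Halko et al., 2011). Each holds with probability at least $1-e^{-t^2/2}$:
$$s_{\min}(Z)\ge\sqrt m-\sqrt d-t\quad(d\le m),\qquad \|BZ\|\le\|B\|_F+\|B\|(\sqrt m+t).\tag{3.3}$$

Diagonalize $\Sigma_{11}=\operatorname{diag}(\Lambda_1,\Lambda_2)$, with the $\min(p,\lfloor n_0/4\rfloor)$ largest eigenvalues in $\Lambda_1$. Then $\|\Lambda_2\|\le4p/n_0$. Write the $n_0$ responses as the columns of $\Sigma_{11}^{1/2}Z$, and split the rows of $Z$ into $Z_1,Z_2$ accordingly. With the stated probability, $s_{\min}(Z_1)\ge\sqrt{n_0}/4$ and $\|\Lambda_2^{1/2}Z_2\|\le5\sqrt p$.

A unit vector $u=(u_1,u_2)$ in the range of $\Pi$ satisfies $Z_1^T\Lambda_1^{1/2}u_1=-Z_2^T\Lambda_2^{1/2}u_2$. Thus $u^T\Sigma_{11}u\le400p/n_0+4p/n_0$. ∎

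*Upper bounds in Theorem 3.1.* With the chosen $J$ and $J'$, every parenthesis in Lemma 3.1 is bounded. On $\Theta(\mu)$, the three errors are therefore $\lesssim\rho_\mu$, $\rho_\mu+\mu n^{-\omega}$ and $\mu\rho_\mu$.

If the projection is used, then $n^{\omega/3}\le\mu\le p$, so $n_0\le n/\log n$. Condition on $\Pi$. Outside an event of probability at most $2n^{-12}$, the covariance matrix of $(\Pi y,x)$ lies in $\Theta(\mu)$. Truncation to $[0,1]$ makes that event negligible. The new residual covariance is $\Pi\Sigma_{11.2}\Pi$, so $b_1$ and $b_2$ change by at most $2n_0/p\lesssim1/\mu$.

If $\mu_1<\lambda$, then $1/\mu_1=\rho_{\mu_1}$. If $\mu_2<\lambda$, then $1/\mu_2=\mu_2n^{-\omega}$. In all cases the three errors are, up to logarithms, at most
$$\rho_{\mu_1},\qquad \rho_{\mu_2}+\mu_2n^{-\omega},\qquad \min(\lambda\rho_\lambda,1)=\mu_1\rho_{\mu_1}.\tag{3.4}$$
Since $\rho_\mu\le n^{-\omega/2}$ for $\mu\le p$, these agree with the stated rates up to constants. ∎

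*Upper bounds in Theorem 3.2.* Apply Lemma 3.1 with $\mu=\lambda\le L$, so that $v\le Cn/p$. For $b_1$, the choice of $J$ gives $v\le C\sigma e^J$, and the error is $\lesssim\sigma e^{(1-\omega)J}$. For the other two functionals, $v\le Ce^J/n$ and $\sigma\le C/n$, and the error is $\lesssim n^{-1}e^{(1-\omega)J}$. ∎

## 4 Lower bounds

We use the usual testing reduction. Suppose two priors on $\Theta(\lambda)$ give laws of the data at total variation distance $o(1)$. Suppose also that $F$ is constant under the first prior and, with probability at least $3/4$ under the second, differs from that constant by at least $\Delta$. Then $\mathcal R(F)\ge c\Delta$, since a better estimator would distinguish the two laws.

### 4.1 A family of models

Take $\epsilon,\eta\ge n^{-2}$ and $s_i,\theta_i$ as in Lemma 2.1(ii), and put $t_i=1-s_i$. Fix an integer $1\le r\le n/\log^2n$. Let $X$ have independent centered normal entries, arranged as follows:

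- an $n\times r$ block $X_0$ with variance $1$;
- for each $i\le k$, an $n\times r$ block $X_i$ and four *spare* columns, all with variance $t_i$;
- $q_0\ge q-Cn/\log n$ remaining *null* columns with variance $1$.

Let $\mathcal E,\mathcal E'$ be further independent standard normal $n\times r$ matrices. For a symmetric $r\times r$ matrix $A$ with $\|A\|\le1$, define
$$Y_A=X_0+\sum_{i=1}^kt_i^{-1/2}X_i(|\theta_i|I+\theta_iA)^{1/2}+\sqrt\eta\,\{\mathcal E+\mathcal E'(I-A)^{1/2}\}.$$
The rows of $Y_A$ have covariance and residual covariance
$$c_1I\quad\text{and}\quad\eta(2I-A),\qquad c_1=1+\sum_i|\theta_i|+2\eta\in[1,4].\tag{4.1}$$

For a small real symmetric $n\times n$ matrix $T$, put
$$R=(I-T)^{-1}-I,\quad R_i=(I-t_iT)^{-1}-I,\quad f=\sum_i\theta_iR_i,\quad \Gamma=c_1I+R+\sum_i|\theta_i|R_i.$$
For $H\in\mathbb R^{n\times r}$, Gaussian integration gives the moment generating function of $(Y_A,XX^T)$:
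$$\begin{aligned}
\Phi_A&:=E\exp\{\operatorname{tr}(H^TY_A)+\tfrac12\operatorname{tr}(TXX^T)\}\\
&=\Phi^X(T)\exp\{\tfrac12\operatorname{tr}(H^T\Gamma H)+\tfrac12\operatorname{tr}(AH^TfH)\},
\end{aligned}\tag{4.2}$$
where $\Phi^X(T)$ does not depend on $A$ or $H$.

### 4.2 Bounds on total variation

The *tilted law* is obtained by weighting with the exponential in the generating function and normalizing. Consider a path of models, indexed by $s$, with generating functions $\Phi_s$. Suppose $\partial_s\log\Phi_s$ is the tilted mean of a random variable $Z_s$ that is bounded in $L^2$ and does not depend on the arguments of $\Phi_s$. Then the laws of the statistic at the two ends of the path satisfy
$$d_{TV}\le\int E|Z_s|\,ds.\tag{4.3}$$
Indeed, their difference and the signed measure $\int E[Z_s1\{\text{statistic}\in\cdot\}]\,ds$ have the same generating function near zero, so they coincide.

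To construct $Z_s$, we form pools of standardized columns. The *letter* of a pool is the average, over its vectors $g$, of the tilted mean of $gg^T-I$. For $\mathcal I\subset\{1,\dots,r\}$, let $H_{\mathcal I}$ consist of the corresponding columns of $H$. Under the tilt in (4.2), the letters are as follows.

| Pool | Letter |
|---|---|
| null columns | $R$ |
| spare columns of variance $t_i$ | $R_i$ |
| columns of $X_0$ in $\mathcal I$ | $R+\lvert\mathcal I\rvert^{-1}(I+R)H_{\mathcal I}H_{\mathcal I}^T(I+R)$ |
| columns of $\mathcal E$ in $\mathcal I$ | $\eta\lvert\mathcal I\rvert^{-1}H_{\mathcal I}H_{\mathcal I}^T$ |

Give $R$ the *weight* $\gamma^{-1/2}$, and give the letter of any other pool of size $N$ the weight $\sqrt{n/N}$. The weight of a word is the product of the weights of its letters. The weight of a noncommutative polynomial is the sum of the weights of its words, each multiplied by the modulus of its coefficient. Weight is subadditive and submultiplicative.

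**Lemma 4.1.** *Consider disjoint pools whose vectors are independent both before and after tilting. Let $\mathcal P$ be a polynomial in their letters, with coefficients that do not depend on the tilt. Suppose that each word*

- *has length between $1$ and $C\log n$, with at most eight letters other than $R$;*
- *uses no pool more often than its size;*
- *repeats a letter only if the vectors of that pool have a common tilted law.*

*Then $\operatorname{tr}\mathcal P$ is the tilted mean of a variable $Z$ that does not depend on the tilt and satisfies $\|Z\|_{L^2}\lesssim\operatorname{weight}(\mathcal P)$.*

*Proof.* For each word, take the statistic of Lemma 2.2 with every $A_j=I_n$. By independence and the third condition, its tilted mean is the trace of the word. For $m\le C\log n$, the null pool supplies at least $cq^m$ ordered choices of $m$ distinct vectors. Any other pool of size $N$, used $m\le8$ times, supplies at least $cN^m$. Lemma 2.2 thus gives the bound for one word, and we sum over the words. ∎

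We next express the matrices we need by polynomials of small weight. Let $M=\lceil6\log n/\log\gamma\rceil$, so that $R^M$ has weight at most $n^{-3}$. Iterating the identity $R_i=t_iR-s_iRR_i$ gives
$$R_i=t_i\sum_{m<M}(-s_i)^mR^{m+1}+(-s_i)^MR^MR_i.$$
Substitute this into $f$ and $\Gamma$ and collect powers of $R$. By Lemma 2.1(ii), the resulting expressions satisfy
$$\operatorname{weight}(f)\le M\epsilon+n^{-5/2}\lesssim\epsilon,\qquad \operatorname{weight}(\Gamma)\le C.\tag{4.4}$$

Next put $P=\sum_{m<M}(-R)^m$, which has bounded weight. Insert the identity $I=P(I+R)+(-R)^M$ on both sides of $H_{\mathcal I}H_{\mathcal I}^T$. Express the term $P(I+R)H_{\mathcal I}H_{\mathcal I}^T(I+R)P$ through the letter of $X_0$. The other three terms contain $R^M$, and we express them through the letter of $\mathcal E$. This gives
$$\operatorname{weight}(H_{\mathcal I}H_{\mathcal I}^T)\le C\big(\sqrt{nr}+r+n^{-3}\eta^{-1}\sqrt{nr}\big)\le C\sqrt{nr}.\tag{4.5}$$

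Every word in (4.4) and (4.5) has at most one letter other than $R$, and $f$ has no constant term. All bounds are uniform in $\epsilon,\eta\ge n^{-2}$. Below, $\delta_n=(\log n)^{-C_1}$, where $C_1$ is large enough that $\delta_n$ times any logarithmic factor in these bounds tends to zero.

### 4.3 Case (C1)

Let $1\le\mu\le\lambda$ and $r\le\min(p/\mu,\,n/\log^2n)$. Pad $\sqrt{\mu/8}\,Y_A$ with $p-r$ zero columns, and add independent $N(0,1/2)$ noise to every entry. By (4.1), the resulting responses have
$$\Sigma_{11}=\tfrac12I+\tfrac{c_1\mu}8\operatorname{diag}(I_r,0),\qquad \Sigma_{11.2}=\tfrac12I+\tfrac{\mu\eta}8\operatorname{diag}(2I_r-A,0).\tag{4.6}$$
This model belongs to $\Theta(\lambda)$ when $\mu\eta\le1$.

Replace $X$ by $XO$, where $O$ is a Haar orthogonal matrix included in the prior. This preserves $\Theta(\lambda)$ and the three functionals. The conditional law of the data given $(Y_A,XX^T)$ is now free of $A$, so it suffices to compare the laws of this statistic.

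*Changing the residual variances.* Take the largest permitted $r$. Then $r\approx p/\mu$ by (C1). Along the path $A=sI$, $0\le s\le1$,
$$\partial_s\log\Phi_{sI}=\tfrac12\operatorname{tr}(fHH^T).$$
Lemma 4.1 and (4.3)–(4.5) give $d_{TV}\lesssim\epsilon\sqrt{nr}$. Choose
$$\epsilon=\delta_n(nr)^{-1/2},\qquad \eta=\min(1/\mu,\ c_0\epsilon^\omega),$$
so that $d_{TV}=o(1)$. By (4.6), both $b_1$ and $b_2$ change by at least $r\mu\eta/(8p)$, and $\phi_{11}$ changes by at least $r\mu^2\eta/(64p)$. Hence
$$\mathcal R(b_1),\ \mathcal R(b_2)\gtrsim\min(1/\mu,\rho_\mu),\qquad \mathcal R(\phi_{11})\gtrsim\min(1,\mu\rho_\mu).\tag{4.7}$$

Taking $\mu=\mu_1$ matches the first and third rates in (3.4). If $\lambda=p\ge n^{\omega/2}(\log n)^C$ with $C$ large, take $\mu=p$ instead. Then $r=1$ and $\eta=1/p$, so $\phi_{11}$ changes by at least $1/64$. This proves the last assertion of Theorem 3.1.

*Changing the residual correlations.* Now let $\mu=\mu_2$. From (4.7), $\mathcal R(b_2)\gtrsim\rho_\mu$, and it remains to prove $\mathcal R(b_2)\gtrsim\mu n^{-\omega}$. If $p/\mu<2$, this follows from $\rho_\mu\ge cn^{-\omega/2}\ge c\mu n^{-\omega}$. Otherwise, let $r=2d$ be the largest permitted even integer, and take
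$$\epsilon=\delta_nn^{-1/2},\qquad \eta=c_0\epsilon^\omega\le1/\mu,\qquad \tau=(\sqrt d\log n)^{-1}.$$

For a $d\times d$ standard normal matrix $B$, put
$$A(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad \varphi(B)=\min\{1,(\tau^{-1}-\|B\|)_+\}.$$
The cutoff $\varphi$ is 1-Lipschitz and vanishes unless $\|\tau A(B)\|\le1$. By (3.3), $\varphi=1$ and $\nabla\varphi=0$ outside an event of probability at most $e^{-(\log n-3)^2/2}$. We compare $A=0$ with $A=\tau A(B)$, where the law of $B$ is reweighted by $\varphi/E\varphi$.

Split $H=(H_1,H_2)$ into two blocks of $d$ columns, and put $Q=H_1^TfH_2$. By (4.2), $\Phi_{sA(B)}=\Phi_0\exp(s\sum_{l,m}B_{lm}Q_{lm})$. Gaussian integration by parts gives, for $0\le s\le\tau$,
$$\partial_sE_B[\varphi\Phi_{sA(B)}]=s\operatorname{tr}(fH_1H_1^TfH_2H_2^T)\,E_B[\varphi\Phi_{sA(B)}]+\sum_{l,m}Q_{lm}E_B[(\partial_{lm}\varphi)\Phi_{sA(B)}].$$

Apply Lemma 4.1 for each $B$, with separate pools for the two blocks. The first term is then the generating function of a signed measure of total variation $\lesssim s\epsilon^2nr$.

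For the second term, let $\varepsilon_l$ be the columns of $\mathcal E$, and let $g_i$ be a standardized spare column of variance $t_i$. Then $Q_{lm}$ is the tilted mean of
$$\eta^{-1}\sum_i\theta_i\,\varepsilon_l^T(g_ig_i^T-I)\,\varepsilon_{d+m},$$
whose $L^2$ norm is at most $2n^3$. The second term therefore corresponds to total variation at most $2d^2n^3e^{-(\log n-3)^2/2}=o(1)$.

Integrating in $s$ as in (4.3), and dividing by $E\varphi=1-o(1)$, we get
$$d_{TV}\le C(\log n)^C\tau^2\epsilon^2nr+o(1)=o(1).$$

Since $\operatorname{tr}A(B)=0$, (4.6) shows that $b_2$ increases by exactly $2p^{-1}(\mu\eta\tau/8)^2\|B\|_F^2$. With prior probability at least $3/4$ we have $\|B\|_F^2\ge cd^2$. The increase is then $\gtrsim\mu^2\eta^2r/p\gtrsim\mu n^{-\omega}$. This completes the proof of Theorem 3.1. ∎

### 4.4 Case (C2)

We now rotate the responses as well as the factors, by independent Haar matrices. This again preserves the parameter set and the functionals, and it suffices to compare the laws of $(YY^T,XX^T)$.

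Let $r$ be the largest even integer not exceeding $n/\log^2n$, and let $A$ be diagonal. Add $\sqrt{d_l}\,e_l$ to column $l$ of $Y_A$, where $d_l\in\{1,2\}$ and the $e_l$ are independent standard normal vectors. Append $p-r$ independent standard normal columns, and call the result $Y$. By (4.1), the model for $(Y/\sqrt6,X)$ belongs to $\Theta(1)\subset\Theta(\lambda)$.

For small symmetric $U$ and $T$, let $\Psi=E\exp\{\frac12\operatorname{tr}(UYY^T+TXX^T)\}$. After tilting by $T$ alone, (4.2) shows that the first $r$ columns of $Y$ are independent with covariances $\Gamma_l=\Gamma+A_{ll}f+d_lI$. Consequently
$$\Psi=\Phi^X(T)\det(I-U)^{-(p-r)/2}\prod_{l\le r}\det(I-U\Gamma_l)^{-1/2}.$$
Put $\Gamma_0=I$ and $V_l=U(I-\Gamma_lU)^{-1}$ for $0\le l\le r$. Then
$$\frac{\partial\log\Psi}{\partial A_{ll}}=\tfrac12\operatorname{tr}(fV_l),\qquad V_l-V_m=V_m(\Gamma_l-\Gamma_m)V_l.\tag{4.8}$$

Under the full tilt, the null and spare columns keep the letters $R$ and $R_i$. The appended columns form a pool with letter $V_0$, of weight at most $C\sqrt{n/p}$. The Gaussian covariance formula shows that $e_le_l^T-I$ has tilted mean $d_lV_l$. All these vectors remain independent: because $A$ is diagonal, different response columns are built from disjoint sets of variables, and the tilt factorizes over these sets.

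Suppose at least $r/2$ indices share the pair $(A_{ll},d_l)$. Their vectors $e_l$ form a pool with letter $d_lV_l$ and weight $\lesssim1$. By (4.4) and (4.8), we may then rewrite
$$V_l=V_0+V_0(\Gamma_l-I)V_l,\qquad\text{an expression of weight}\ \lesssim\sqrt{n/p}.\tag{4.9}$$
Each of its words has at most three letters other than $R$.

*The functional $b_1$.* For $p\le n^3$, take $A=sI$, $0\le s\le1$, and all $d_l=1$. Lemma 4.1 and (4.3), (4.8), (4.9) give $d_{TV}\lesssim r\epsilon\sqrt{n/p}$. Choose $\epsilon=\delta_n(p/n^3)^{1/2}$ and $\eta=c_0\epsilon^\omega$. Then $d_{TV}=o(1)$, while $b_1$ changes by
$$\frac{r\eta}{6p}\gtrsim\frac np\Big(\frac p{n^3}\Big)^{\omega/2}=\frac1{\sqrt{np}}\Big(\frac{n^3}p\Big)^{(1-\omega)/2}.$$

For $p>n^3$, take $\Sigma_{12}=0$ and $\Sigma_{22}=I$, and compare $\Sigma_{11}=I$ with $\Sigma_{11}=(1-\delta_n/\sqrt{np})I$. The Kullback–Leibler divergence is $O(\delta_n^2)$, so $\mathcal R(b_1)\gtrsim(np)^{-1/2}$.

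*The functionals $b_2$ and $\phi_{11}$.* For $p\le n^2$, give half of the indices $(A_{ll},d_l)=(s,2)$ and the other half $(-s,1)$. Label the two groups $+$ and $-$. By (4.8),
$$\partial_s\log\Psi=\tfrac r4\operatorname{tr}\{f(V_+-V_-)\}=\tfrac r4\operatorname{tr}\{fV_-(I+2sf)V_+\}.$$
Substitute (4.9) for both $V_+$ and $V_-$. Each word has at most eight letters other than $R$, and at most four of these come from spare columns. Lemma 4.1 and (4.3) give $d_{TV}\lesssim r\epsilon n/p$ between $s=0$ and $s=1$.

Choose $\epsilon=\delta_np/n^2$ and $\eta=c_0\epsilon^\omega$, so that $d_{TV}=o(1)$. Before division by $6$, the two groups have variances $c_1+2$ and $c_1+1$, and residual variances $2+\eta(2-s)$ and $1+\eta(2+s)$. Thus $b_2$ changes by $r\eta(1-\eta)/(36p)$ and $\phi_{11}$ by $r\eta/(72p)$. Both changes are $\gtrsim n^{-1}(n^2/p)^{1-\omega}$.

For $p>n^2$, take $Y$ independent of $X$ with independent entries. Let two groups of $m=\lfloor p/2\rfloor$ columns have variances $1\pm s$, where $0\le s\le1/2$, and let any remaining column have variance $1$. With $V_\pm=U\{I-(1\pm s)U\}^{-1}$,
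$$\partial_s\log\Psi=ms\operatorname{tr}(V_-V_+).$$
The two groups are pools with letters $(1\pm s)V_\pm$, so the polynomial $msV_-V_+$ has weight at most $Csn$. Hence $d_{TV}=o(1)$ between $s=0$ and $s=(\delta_n/n)^{1/2}$. The model for $Y/\sqrt2$ belongs to $\Theta(1)$, and $b_2=\phi_{11}$ changes by at least $c\delta_n/n$. This completes the proof of Theorem 3.2. ∎

## 5 Concluding remarks

### 5.1 Remarks

- **Fewer factors than observations.** For comparison, routine Wishart calculations in the manner of Srivastava (2005) extend (1.1) to $\limsup q/n<1$. Let $m=n-q\ge2$. The residual sum of squares is $W=\sum_{i\le m}e_ie_i^T$, with independent $e_i\sim N(0,\Sigma_{11.2})$. These vectors are independent of $V=Y^TY-W$, and $EV=nK+q\Sigma_{11.2}$. Hence
$$\tilde b_1=\frac{\operatorname{tr}W}{mp},\qquad \tilde b_2=\frac{\sum_{i\ne j}(e_i^Te_j)^2}{m(m-1)p},\qquad \tilde\phi_{11}=\frac{\operatorname{tr}(VW)}{nmp}+\frac mn\tilde b_2$$
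are unbiased. With $b_4=p^{-1}\operatorname{tr}\Sigma_{11.2}^4$,
$$\operatorname{Var}\tilde b_1=\frac{2b_2}{mp},\qquad \operatorname{Var}\tilde b_2\le\frac{8b_4}{mp}+\frac{8b_2^2}{m(m-1)}\le\frac{16\phi_{11}^2}m.$$
The variable $\operatorname{tr}(V\Sigma_{11.2})$ has mean at most $np\phi_{11}$ and variance at most $2n(p\phi_{11})^2$, by comparison with $\operatorname{tr}(Y^TY\Sigma_{11.2})$. Conditioning on $V$ then gives $\operatorname{Var}\tilde\phi_{11}\le48\phi_{11}^2/m$.

- **Cases left open.** For $p\gg n$ with unbounded $\lambda$, Lemma 3.1 gives upper bounds, but their sharpness is not proved. The window $q/n\to1$, the exact logarithmic factors and non-normal data are not treated.

- **The estimators.** They are in general biased, and they use $\lambda$ and the spectral interval of $\Sigma_{22}$. They are U-statistics of order $O(\log n)$, and no fast algorithm is given here. The theorems concern the three functionals, not the risk of a plug-in covariance estimator.

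### 5.2 Conclusion

Under normality, (B1) and (B2), the minimax rates of $b_1$, $b_2$ and $\phi_{11}$ are determined up to logarithms for every factor strength when $p=O(n)$, and for every $p$ when the strength is bounded. Strong factors give the three functionals different rates. With bounded strength, the rates (1.1) for $b_2$ and $b_1$ return at $p=n^2$ and $p=n^3$, respectively.
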